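# Minimax-Optimal MDP Models for Individual Off-Policy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based off-policy policy evaluation (OPPE) when the value of each initial state must be estimated. Liu et al. (2018) bounded the mean squared error (MSE) for this task. Their bound has a remainder of order $n^{-3/8}$ whose coefficient can be exponential in the horizon $H$, and it does not vanish in stochastic MDPs. We prove a new finite sample bound and show that it is minimax optimal. For $n$ trajectories, returns in $[0,R]$, state-action density ratios at most $C$, and a finite class $\mathcal M$ containing the true MDP, the optimal worst-case MSE is of order $R^2\min\{1,\,C\sqrt H\log|\mathcal M|/n\}$. The usual likelihood analysis has $H$ in place of $\sqrt H$. The bound also covers misspecified classes. When the size of a model's local error is described by a class of limited complexity, its approximation error counts only along the evaluation policy's trajectories, with an absolute constant factor. The estimator uses neither the behavior policy nor density ratios.

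## 1 Introduction

OPPE estimates the performance of an evaluation policy $\pi$ from trajectories logged under a behavior policy $\mu$. In applications such as treatment planning, the average value is not enough, because one needs the value for a particular initial state. The relevant criterion is then the MSE of individual policy values (IPV),
$$\mathrm{MSE}_\pi=\mathbb E_{s_0}\big[\widehat V^\pi(s_0)-V^\pi(s_0)\big]^2 .$$

Liu et al. [1, Theorem 2] bound this error uniformly over a model class. Their bound adds empirical prediction losses, a distance between factual and counterfactual representation distributions, and a remainder. It has three limitations.

- The remainder contains $u_{0:t}^{-1/2}n^{-3/8}$, where $u_{0:t}$ is the probability that the logged actions agree with $\pi$ up to step $t$. This probability is typically exponentially small in $t$.
- The prediction losses include the noise of the environment, and the distance measures the mismatch between the policies. Neither need vanish for the true model with infinite data.
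- The model is charged for its errors on all logged data, including regions that $\pi$ never visits.

In this paper we address all three. We first prove an inequality that transfers error bounds from $\mu$ to $\pi$ at a cost of $C\sqrt H$ (Theorem 1). From it we derive a uniform finite sample bound with remainder of order $C\sqrt H/n$ times the complexity of the class (Theorem 2). Its first part uses the loss of [1]. Its second part uses a robust likelihood comparison, which removes the noise term and lets a model be inaccurate where $\pi$ does not go. Neither part needs an invertible representation or a kernel smoothness condition.

We then show that the resulting guarantee is optimal up to an absolute constant, jointly in $n$, $H$, $C$, the class size and the approximation error (Theorem 3). In particular, no horizon-free IPV bound holds for general classes under bounded density ratios.

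## 2 Related Work

Representation balancing comes from treatment effect estimation [2]. It was brought to MDPs in [1], and Lee et al. [3] extended it to stationary distributions. Marginal density ratios avoid exponential horizon dependence [4], and sharp results are known for linear and tabular models [5, 6].

For a general realizable model class, the standard argument combines a likelihood bound with a change of measure at each step, as in [7]. With the subadditivity of squared Hellinger distance [8], it gives an IPV error of order $R^2CH\log|\mathcal M|/n$. Wang et al. [9] obtain horizon-free bounds for realizable classes, but for a fixed initial state and with coverage measured against the realized dataset. Our coverage condition concerns the two policies. Van der Laan et al. [10] prove oracle inequalities for selecting $Q$-functions, under a coercivity condition or with an accurate occupancy ratio estimate. We need neither, but our candidates must be models.

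The closest precedent for Theorem 1 is the change of trajectory measure lemma of Jia et al. [11]; see also [12]. It uses the Markov property to transfer second moments of additive functionals between policies. Our inequality concerns truncated functionals, such as hitting probabilities.

Our estimator builds on three existing ideas.

- Bounded pairwise likelihood comparisons come from $\rho$-estimation [13]. Related estimators have been developed for transition densities [14, 15] and for imitation learning [16]. There the approximation error is measured under the data distribution.
- Comparing two predictors only where they disagree substantially is due to Amortila et al. [17]. They show that a uniform bound on regression misspecification need not be multiplied by $C$. We let the threshold depend on the state and choose it together with the model. This replaces uniform error by error along the trajectories of $\pi$.
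- Accumulating an error penalty along model rollouts is familiar from MOPO [18].

## 3 Preliminaries: Notation and Setting

We consider an undiscounted MDP with horizon $H$, a standard Borel state space, finitely many actions and initial distribution $p_0$. For $t=0,\dots,H-1$, the pair $(r_t,s_{t+1})$ is drawn from $T_t(\cdot\mid s_t,a_t)$. The evaluation policy $\pi$ is deterministic and known. Policies may depend on $t$. We observe $n$ independent trajectories from $\mu$, and write $\widehat{\mathbb E}$ for their empirical average. Both $\mu$ and $p_0$ are unknown.

The true trajectory laws are $P^\pi$ and $P^\mu$. A model $M$ has kernels $T^M_t$, mean rewards $r^M_t$, and values $V_t^M$ for $\pi$, with $V^M_H=0$. Started from $p_0$, it induces laws $P_M^\pi$ and $P_M^\mu$. The return of $\pi$ lies in $[0,R]$ in the true MDP and in every model. We write
$$\mathrm{MSE}_\pi(M)=\mathbb E_{s_0}\big[V_0^M(s_0)-V^\pi(s_0)\big]^2 .$$

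Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Throughout,
$$\lambda=\sqrt H,\qquad \Phi(x)=1-e^{-x},\qquad \Phi_\lambda(x)=\lambda\,\Phi(x/\lambda).$$
Both functions are increasing, concave and subadditive on $[0,\infty)$, and
$$(1-e^{-1})\min\{1,x\}\le\Phi(x)\le\Phi_\lambda(x)\le\min\{x,\lambda\Phi(x)\}.$$
The symbols $\lesssim$ and $\asymp$ hide only absolute constants. All classes are taken countable, to avoid measurability questions.

## 4 Generalization Error Bounds for MDP based OPPE Estimators

We use the two standing assumptions of [1].

1. **Support:** $\mu(\pi(s)\mid s)>0$ for every state.
2. **Ignorability:** the behavior policy chooses its action using only the current state.

By the first, the law of $(s_t,a_t)$ under $P^\pi$ has a density $w_t$ with respect to its law under $P^\mu$.

**Definition 1.** For $C\ge1$, the uncovered probability is $\eta_C=P^\pi\big(\max_t w_t(s_t,a_t)>C\big)$.

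We always have $\eta_C\to0$ as $C\to\infty$. The usual concentrability condition is $\eta_C=0$.

**Definition 2.** The local error and the trajectory errors of a model are
$$\ell^M_t(s,a)=h^2\big(T_t(\cdot\mid s,a),T^M_t(\cdot\mid s,a)\big),\qquad D_\pi(M)=h^2(P^\pi,P^\pi_M),\qquad D_\mu(M)=h^2(P^\mu,P^\mu_M).$$

We begin with a population bound and then turn to finite samples.

**Theorem 1.** *Let $G=\sum_t g_t(s_t,a_t,r_t,s_{t+1})$, where each $g_t\ge0$. For every $C\ge1$,*
$$\mathbb E^\pi\Phi(G)\le 14\,C\,\mathbb E^\mu\Phi_\lambda(G)+\eta_C. \tag{1}$$
*Consequently, every model satisfies*
$$\mathrm{MSE}_\pi(M)\le 2R^2D_\pi(M)\lesssim R^2\big(C\sqrt H\,D_\mu(M)+\eta_C\big). \tag{2}$$

**(Proof Sketch)** Consider the event of hitting a set, and let $p$ be its probability under $\mu$. Let $U_t$ be the probability under $\mu$ of hitting the set from the current state onward. This is a bounded supermartingale, so $\mathbb E^\mu\sum_t(U_t-U_{t+1})^2\lesssim p$ and $\mathbb E^\mu\sum_tU_t^2\le Hp$. By Cauchy–Schwarz, $\mathbb E^\mu\sum_t|U_t^2-U_{t+1}^2|\lesssim\sqrt H\,p$. This sum is at least one on every path that hits the set. Each summand depends on a single transition, so it transfers to $\pi$ at cost $C$. ∎

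To handle misspecification, we attach to each model a claim about where it is inaccurate.

**Definition 3.** A *candidate* is a pair $c=(M,f)$ of a model and an *envelope* $f=(f_t)$, with $f_t(s,a)\ge0$. Its violation and its approximation error are
$$\sigma(c)=\mathbb E^\mu\Phi_\lambda\Big(\sum_t(\ell^M_t-f_t)_+\Big),\qquad A_C(c)=\mathbb E^\pi\Phi\Big(\sum_tf_t\Big)+C\sigma(c).$$

Error below the envelope is thus charged only under $\pi$, without the factor $C$. Fix a set $\mathcal C$ of candidates, and let $\mathcal M$ be the set of their models. No envelope is assumed to be valid, and $\mathcal C=\mathcal M\times\{0\}$ is allowed.

**Definition 4.** For $c=(M,f)$ and $c'=(M',f')$, let
$$d_t=h^2(T^M_t,T_t^{M'}),\qquad I_t=\mathbb 1\big(d_t>12\max\{f_t,f'_t\}\big),$$
both evaluated at $(s_t,a_t)$. Let $q_t,q'_t$ be the densities of the two kernels with respect to their sum, evaluated at the observed transition. Fix one version for each unordered pair of models. With the convention $0/0=1$, set
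$$Y_t=\frac{\sqrt{q_t}+2\sqrt{q'_t}}{2\sqrt{q_t}+\sqrt{q'_t}},\qquad Z=\prod_tY_t^{I_t/\lambda},\qquad v_{c,c'}=\frac{Z-1}{Z+1}.$$
Let $k_c(s_0)=\mathbb E^\pi_M[\Phi(\sum_tf_t)\mid s_0]$. The empirical *score* and *cost* of $c$ are
$$\widehat S(c)=\lambda\sup_{c'\in\mathcal C}\widehat{\mathbb E}\,v_{c,c'},\qquad \widehat K(c)=\widehat{\mathbb E}\,k_c(s_0).$$

Note that $v_{c',c}=-v_{c,c'}$ and $\widehat S(c)\ge0$. The score measures the evidence against a candidate's claim. The cost measures how much error the candidate admits on its own rollouts of $\pi$.

**Definition 5.** The sample loss of [1] is
$$\ell^{\rm val}_t(M)=\big(r^M_t(s_t,a_t)-r_t\big)^2+\big(\mathbb E_M[V^M_{t+1}(s')\mid s_t,a_t]-V^M_{t+1}(s_{t+1})\big)^2 ,$$
with empirical risk $\widehat R_\mu(M)=\widehat{\mathbb E}\sum_t\ell_t^{\rm val}(M)$. Put $L_M=\sum_t\mathbb 1(a_t=\pi(s_t))\,\ell^{\rm val}_t(M)$ and
$$\widehat R_{\rm clip}(M)=\widehat{\mathbb E}\min\{L_M,\,R^2/(2\lambda)\}\le\widehat R_\mu(M).$$

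For a class $\mathcal V$ of functions from trajectories to $[-1,1]$, let $N(\mathcal V)$ be the largest $1/n$-covering number in empirical $L_1$ over samples of $2n$ trajectories. We use the two classes
$$\mathcal V_1=\{-\Phi(2\lambda L_M/R^2):M\in\mathcal M\},\qquad \mathcal V_2=\{v_{c,c'},\ \pm k_c: c,c'\in\mathcal C\},$$
and set $\beta_i=\big(16\log(N(\mathcal V_i)/\delta)+3\big)/n$.

For finite classes, $N(\mathcal V_1)\le|\mathcal M|$ and $N(\mathcal V_2)\le3|\mathcal C|^2$. If $\mathcal V_i$ has pseudo-dimension $d$, then $N(\mathcal V_i)\le e(d+1)(4en)^d$ by [19].

**Theorem 2.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $C\ge1$.*

*(a) For every $M\in\mathcal M$,*
$$\mathrm{MSE}_\pi(M)\le 60\,CH\,\widehat R_{\rm clip}(M)+30\,R^2C\sqrt H\,\beta_1+2R^2\eta_C .$$

*(b) For every $c=(M,f)\in\mathcal C$,*
$$\frac{\mathrm{MSE}_\pi(M)}{2R^2}\le D_\pi(M)\lesssim \widehat K(c)+C\widehat S(c)+\inf_{c^\circ\in\mathcal C}A_C(c^\circ)+C\sqrt H\,\beta_2+\eta_C, \tag{3}$$
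*and the empirical terms satisfy*
$$\widehat K(c)+C\widehat S(c)\lesssim A_C(c)+C\sqrt H\,\beta_2+\eta_C. \tag{4}$$

Part (a) is the direct counterpart of Theorem 2 of [1]. The representation distance and the weights $1/u_{0:t}$ are replaced by the factor $C$, and $n^{-3/8}$ becomes $n^{-1}$. The empirical risk still includes the noise of the environment.

Part (b) removes that noise. If the true MDP with envelope zero is a candidate and $\eta_C=0$, then by (4) its entire bound is $O(C\sqrt H\beta_2)$.

The difference from [1] can be exponential. In the MDPs that prove Theorem 3 one can take $C=2$, while $u_{0:t}\le2^{-t}$. The remainder in [1] is then small only for $n$ exponential in $H$. Ours is small once $n\gg\sqrt H\log|\mathcal M|$.

## 5 Algorithm for Learning the Model

The empirical terms of (3) give an objective with one parameter $\alpha\ge1$:
$$\mathcal L(c;\alpha)=\widehat K(c)+\alpha\,\widehat S(c).$$
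Let $\widehat c=(\widehat M,\widehat f)$ minimize it over $\mathcal C$ to within $1/n$. We estimate the value of $s_0$ by $V_0^{\widehat M}(s_0)$.

**Corollary 1.** *With probability at least $1-\delta$,*
$$\frac{\mathrm{MSE}_\pi(\widehat M)}{2R^2}\le D_\pi(\widehat M)\lesssim\inf_{c\in\mathcal C}A_\alpha(c)+\alpha\sqrt H\,\beta_2+\eta_\alpha .$$
*The approximation error has the following bounds.*

*(i) $A_\alpha(M,0)\le\alpha\min\big\{\sum_t\mathbb E^\mu\ell^M_t,\ 4\sqrt H\,D_\mu(M)\big\}$.*

*(ii) Suppose that $\ell_t^M\le f_t$ everywhere and that $f_t\le\kappa\ell_t^M+\gamma$ holds $P^\pi$-almost surely, where $\kappa\ge1$ and $\gamma\ge0$. Then $A_\alpha(M,f)\le4\kappa D_\pi(M)+H\gamma$.*

Suppose first that $\mathcal C$ contains the true MDP with envelope zero, and that $\mathcal V_2$ has finite pseudo-dimension. Taking $\alpha=\sqrt n$ gives a consistent estimator under the two standing assumptions. The consistency result of [1] requires zero expected sample loss, which excludes noisy rewards.

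Case (ii) requires that the envelopes describe the size of one good model's local error, up to a constant factor. For $\kappa=O(1)$, $\gamma=0$, $\alpha=C$ and $\eta_C=0$, it gives
$$D_\pi(\widehat M)\lesssim D_\pi(M)+\frac{C\sqrt H\log(2|\mathcal C|/\delta)}{n}.$$
The approximation factor depends on neither $C$ nor $H$, and $M$ may be arbitrarily wrong where $\pi$ does not go.

This condition plays the role of the kernel assumption in [1]. If $\ell^M$ belongs to a class with a finite uniform $\gamma/2$-net, then adding $\gamma/2$ to the net gives envelopes that satisfy (ii) with $\kappa=1$. Balls in the RKHS of a continuous kernel on a compact space have such nets.

## 6 Lower Bounds

### 6.1 The rate is optimal

**Theorem 3.** *Let $H\ge3$, $C\ge2$, $\varepsilon\ge0$, and let $m,n\ge1$ be integers. Consider all problems with $|\mathcal C|\le2^m$, $\eta_C=0$ and $\min_cA_C(c)\le\varepsilon$. Over all estimators given $\pi$, $\mathcal C$, $C$ and the data,*
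$$\inf_{\widehat V}\ \sup\ \mathbb E\big[\mathrm{MSE}_\pi\big]\asymp R^2\min\Big\{1,\ \varepsilon+\frac{C\sqrt H\,m}{n}\Big\}.$$
*The lower bound holds even when $\mu$ and $p_0$ are known, the MDP is deterministic with two actions, and each reward lies in $[0,R/H]$.*

The hard instance is built from cycles whose length is of order $H$. The evaluation policy walks around a cycle, while the behavior policy performs a simple random walk on it. Both preserve the uniform distribution, so the density ratios are bounded. However, $\pi$ crosses a given edge with probability one, and $\mu$ crosses it with probability $O(H^{-1/2})$.

In a deterministic MDP the true model has $\widehat R_\mu=0$. By Theorem 2(a), minimizing $\widehat R_\mu$ alone therefore attains the optimal rate in the deterministic realizable case.

### 6.2 Some restriction on the local error is necessary

**Theorem 4.** *Let $H\ge3$ and $\varepsilon>0$. There are two models and a family of finite MDPs with $R=1$, two actions, uniform behavior policy and $\eta_4=0$, with the following properties.*

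- *In each MDP of the family, one of the two models has $D_\pi(M)\le\varepsilon$ and, $P^\pi$-almost surely, $\sum_t\ell_t^{\rm val}(M)=0$.*
- *If $n\le2^{H-3}$, every estimator has expected MSE at least $1/8$ in some MDP of the family.*

So accuracy under $\pi$ alone, in either loss, does not give polynomial sample complexity. The envelope condition in Corollary 1(ii) cannot simply be dropped.

## 7 Discussion and Conclusion

Three qualifications apply. First, the optimality in Theorem 3 is a worst-case statement, and structured classes such as tabular models can be easier. Second, our empirical terms and those of [1] are not ordered on every instance. Part (a) multiplies the risk by $C$, and the Hellinger loss in part (b) treats a slightly wrong deterministic transition as entirely wrong. Since all these bounds are uniform over the class, one may use the smallest. Third, the results are statistical. We have not optimized constants or given an efficient method for minimizing $\mathcal L$.

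In summary, the minimax error for individual policy values under bounded density ratios is of order $R^2C\sqrt H\log|\mathcal M|/n$. It is attained without knowledge of the behavior policy, by an estimator that also tolerates misspecification.

## A Proofs of Section 4

### A.1 Proof of Theorem 1

We first relate local errors to trajectory errors. Inequalities of this kind are classical for Hellinger processes [20]; see also [8]. We need a version that splits the error between the two laws.

**Lemma 1.** *Let $P,Q$ be the trajectory laws of one policy, started from $p_0$, under kernels $T_t$ and $T'_t$. Put $d_t=h^2(T_t,T'_t)$, $A=\sum_td_t$ and $D=h^2(P,Q)$.*

*(i) $\mathbb E_P\Phi(A)+\mathbb E_Q\Phi(A)\le4D$.*

*(ii) If $d_t\le x_t+y_t$ for nonnegative functions $x_t,y_t$ of $(s_t,a_t)$, then*
$$D\le86\Big[\mathbb E_P\Phi\Big(\sum_tx_t\Big)+\mathbb E_Q\Phi\Big(\sum_ty_t\Big)\Big].$$

*Proof.* (i) The kernel $\sqrt{dT_t\,dT'_t}$ has mass $1-d_t$, and $(1-d_t)e^{d_t}\le1$. Integrating backward in time gives $\int e^A\sqrt{dP\,dQ}\le1$. Hence
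$$\int\Phi(A)\sqrt{dP\,dQ}\le\int(e^A-1)\sqrt{dP\,dQ}\le D .$$
Now use $dP+dQ=2\sqrt{dP\,dQ}+(\sqrt{dP}-\sqrt{dQ})^2$. The last measure has mass $2D$, and $\Phi\le1$.

(ii) After decreasing $x_t$ and $y_t$, we may assume $x_t+y_t=d_t$. Run the chain with kernels $\sqrt{dT_t\,dT_t'}$, killing it at step $t$ with the remaining probability $d_t$. It is killed with total probability $D$. Histories that reach $(s_t,a_t)$ alive have measure $\sqrt{dP_t\,dQ_t}$, where $P_t,Q_t$ are the laws of these histories under $P,Q$.

Let $J_t=\mathbb 1(\sum_{j<t}d_j<1)$, and let $W$ be the sum of $J_td_t$ over the steps begun alive. Killing at a step with $J_t=1$ has probability $\mathbb EW$. Killing at a step with $J_t=0$ implies $W\ge1$, so it has probability at most $\mathbb EW$. Thus
$$D\le2\,\mathbb EW=2\sum_t\int J_t(x_t+y_t)\sqrt{dP_t\,dQ_t}.$$

Put $c_0=2/(1-e^{-2})$. Since $d_t\le1$,
$$\sum_tJ_tx_t\le\min\Big\{2,\sum_tx_t\Big\}\le c_0\Phi\Big(\sum_tx_t\Big)\le c_0\Phi(A),$$
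and the same holds for $y$. Let $X$ denote the bracket in (ii). Applying Cauchy–Schwarz twice, and then (i),
$$D\le2c_0\Big[\sqrt{\mathbb E_P\Phi(\textstyle\sum_t x_t)\,\mathbb E_Q\Phi(A)}+\sqrt{\mathbb E_Q\Phi(\textstyle\sum_t y_t)\,\mathbb E_P\Phi(A)}\Big]\le2c_0\sqrt{4DX}.$$
Therefore $D\le16c_0^2X\le86X$. ∎

*Proof of Theorem 1.* Define
$$\gamma_t=\Phi(g_t/\lambda),\qquad U_t=\mathbb E^\mu\Big[\Phi\Big(\sum_{j\ge t}g_j/\lambda\Big)\,\Big|\,s_t\Big],\qquad U_H=0 .$$
Here $U_t\in[0,1]$ is a function of $s_t$, defined at every state by running $\mu$ from that state. Put $p=\mathbb E\,U_0$, so that $\lambda p=\mathbb E^\mu\Phi_\lambda(G)$.

Let $\mathcal F_t$ be the history up to $s_t$. Since $\mu$ is Markov,
$$U_t=\mathbb E^\mu\big[U_{t+1}+\gamma_t(1-U_{t+1})\mid\mathcal F_t\big].$$
So $U$ is a supermartingale under $P^\mu$, and
$$\sum_t\mathbb E^\mu\gamma_t(1-U_{t+1})=p. \tag{5}$$

Write $(U_t-U_{t+1})^2=U_{t+1}^2-U_t^2+2U_t(U_t-U_{t+1})$. The conditional mean of $U_t-U_{t+1}$ is nonnegative and $U_t\le1$. Summing over $t$ therefore gives $\sum_t\mathbb E^\mu(U_t-U_{t+1})^2\le2p$. Also,
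$$\sum_t\mathbb E^\mu(U_t+U_{t+1})^2\le2\sum_t\mathbb E^\mu(U_t+U_{t+1})\le4Hp .$$
By Cauchy–Schwarz,
$$\sum_t\mathbb E^\mu|U_t^2-U_{t+1}^2|\le\sqrt8\,\lambda p. \tag{6}$$

Let $\Xi_t=4|U_t^2-U_{t+1}^2|+2\lambda\gamma_t(1-U_{t+1})$. We claim that $\Phi(G)\le\sum_t\Xi_t$ on every trajectory. If some $U_t\ge1/2$, the first terms sum to at least one, because $U_H=0$. Otherwise the second terms sum to at least $\lambda\sum_t\gamma_t\ge\Phi_\lambda(G)\ge\Phi(G)$.

Each $\Xi_t$ is a nonnegative function of $(s_t,a_t,r_t,s_{t+1})$. The law of this tuple under $P^\pi$ has density $w_t$ with respect to its law under $P^\mu$. Using (5) and (6),
$$\mathbb E^\pi\Phi(G)\le\eta_C+\sum_t\mathbb E^\pi\big[\mathbb 1(w_t\le C)\,\Xi_t\big]\le\eta_C+C\sum_t\mathbb E^\mu\Xi_t\le\eta_C+(4\sqrt8+2)\,C\lambda p .$$
This proves (1).

Given $s_0$, the value error is at most $R$ times the total variation distance between the two conditional trajectory laws. The square of that distance is at most twice their squared Hellinger distance, which averages to $D_\pi(M)$ over $s_0$. This is the first inequality in (2).

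For the second, put $G=\sum_t\ell_t^M$. Lemma 1(ii) gives $D_\pi(M)\le86\,\mathbb E^\pi\Phi(G)$. Lemma 1(i) gives $\mathbb E^\mu\Phi_\lambda(G)\le4\lambda D_\mu(M)$. Combining these with (1) finishes the proof. ∎

### A.2 Proof of Theorem 2

We need a deviation bound and an estimate of the mean of $v_{c,c'}$. The first is a standard offset symmetrization argument, in the manner of [21].

**Lemma 2.** *Let $\mathcal V$ be a class of functions into $[-1,1]$, and let $\beta=(16\log(N(\mathcal V)/\delta)+3)/n$. With probability at least $1-\delta$, every $v\in\mathcal V$ satisfies*
$$\widehat{\mathbb E}v\le\mathbb E^\mu[v+v^2/4]+\beta .$$
*In particular, for $k$ with values in $[0,1]$, we have $\widehat{\mathbb E}k\le\frac54\mathbb E^\mu k+\beta$ if $k\in\mathcal V$, and $\mathbb E^\mu k\le\frac43(\widehat{\mathbb E}k+\beta)$ if $-k\in\mathcal V$.*

*Proof.* Let $X=n\sup_v\big(\widehat{\mathbb E}v-\mathbb E^\mu[v+v^2/4]\big)$. For $\epsilon=\pm1$, put
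$$u(x)=x+x^2/8,\qquad \psi_\epsilon(x,y)=\epsilon\big(u(x)-u(y)\big)-(x^2+y^2)/8 .$$
Then $\psi_1(x,y)=x-y-y^2/4$ and $\psi_{-1}(x,y)=\psi_1(y,x)$. Take an independent copy $(\tau_i')$ of the sample $(\tau_i)$, and independent uniform signs $\epsilon_i$. Jensen's inequality and exchangeability give
$$\mathbb Ee^{X/16}\le\mathbb E\sup_v\exp\Big(\frac1{16}\sum_i\psi_{\epsilon_i}\big(v(\tau_i),v(\tau'_i)\big)\Big).$$

Condition on both samples. On $[-1,1]^2$, the function $\psi_\epsilon$ is $3/2$-Lipschitz in each argument. Passing to a $1/n$-cover therefore changes the sum by at most $3$. Since $(u(x)-u(y))^2\le4(x^2+y^2)$ and $\cosh z\le e^{z^2/2}$, we have $\mathbb E_\epsilon e^{\psi_\epsilon(x,y)/16}\le1$. Hence $\mathbb Ee^{X/16}\le N(\mathcal V)e^{3/16}$, and Markov's inequality gives the claim. The last statements use $k^2\le k$. ∎

**Lemma 3.** *For $c,c'\in\mathcal C$, let $\Delta(c,c')=\mathbb E^\mu\Phi_\lambda(\sum_tI_td_t)$, which is symmetric in $c$ and $c'$. Then*
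$$\lambda\,\mathbb E^\mu\big[v_{c,c'}+v_{c,c'}^2/4\big]\le8\sigma(c)-\Delta(c,c')/72 .$$

*Proof. One transition.* Fix $(s_t,a_t)$. Let $a,b,\rho$ be the square roots of the densities of $T^M_t,T^{M'}_t,T_t$ with respect to a common dominating measure. Where $a+b>0$, put $\theta=a/(2a+b)$. Then $Y_t-1=1-3\theta$ and $a(Y_t-1)=\theta(b-a)$. Expanding $\rho^2$ around $a$ gives the identity
$$\rho^2(Y_t-1)=\frac{a(b-a)}3+(\rho-a)^2-\frac\theta3\big(b-a-3(\rho-a)\big)^2 .$$
So $\rho^2(Y_t-1)\le a(b-a)/3+(\rho-a)^2$. This also holds where $a=b=0$, since $Y_t\le2$. Integrating,
$$\mathbb E[Y_t\mid s_t,a_t]\le1+2\ell^M_t-d_t/3 .$$

Put $e_t=(\ell_t^M-f_t)_+$. If $I_t=1$, then $2f_t\le d_t/6$, so the right side is at most $\exp(2e_t-d_t/6)$. By Jensen's inequality for $y\mapsto y^{1/\lambda}$ and iterated conditioning,
$$\mathbb E^\mu\big[Ze^{B-E}\big]\le1,\qquad\text{where } B=\frac1{6\lambda}\sum_tI_td_t,\quad E=\frac2\lambda\sum_te_t. \tag{7}$$

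*The whole trajectory.* Write $v=v_{c,c'}$, $x=\Phi(B)$ and $y=\Phi(E)$. We claim that
$$v+\frac{v^2}4+\frac x{12}\le\frac{Ze^{B-E}-1}2+4y. \tag{8}$$
Let $\bar Z=\min\{Z,4\}$. Since $Ze^{B-E}\ge\bar Z(1+x)(1-y)\ge\bar Z(1+x)-8y$, the right side of (8) is at least $(\bar Z-1)/2+\bar Zx/2$.

If $Z\ge4$, this equals $3/2+2x$, which exceeds the left side. If $Z<4$, we use
$$\frac{Z-1}2-v=\frac{(Z+1)v^2}2\ge\frac{v^2}2 .$$
It then suffices to show $x/12\le v^2/4+Zx/2$. This is clear for $Z\ge1/6$. For $Z<1/6$ we have $|v|\ge5/7$, so $v^2/4>1/12$. This proves (8).

Take expectations in (8), apply (7), and multiply by $\lambda$. By concavity, $\lambda\mathbb E^\mu y\le2\sigma(c)$ and $\lambda\mathbb E^\mu x\ge\Delta(c,c')/6$. The lemma follows. ∎

*Proof of Theorem 2(a).* Let $\zeta_t=r_t+V^M_{t+1}(s_{t+1})-V^M_t(s_t)$. Then $\sum_t\zeta_t=\sum_tr_t-V_0^M(s_0)$. Under $P^\pi$ this sum lies in $[-R,R]$, and $\zeta_t^2\le2\ell^{\rm val}_t(M)$. Put $G=2HL_M/R^2$. By Jensen's inequality and Cauchy–Schwarz,
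$$\mathrm{MSE}_\pi(M)\le\mathbb E^\pi\Big(\sum_t\zeta_t\Big)^2\le R^2\,\mathbb E^\pi\min\{1,G\}\le\frac{R^2}{1-e^{-1}}\,\mathbb E^\pi\Phi(G).$$
On the event of Lemma 2 for $\mathcal V_1$,
$$\mathbb E^\mu\Phi_\lambda(G)\le\tfrac43\big(\widehat{\mathbb E}\,\Phi_\lambda(G)+\lambda\beta_1\big)\le\tfrac43\big(2H\widehat R_{\rm clip}(M)/R^2+\lambda\beta_1\big).$$
Now apply (1), noting that $14\cdot\frac43/(1-e^{-1})<30$. ∎

*Proof of Theorem 2(b).* Work on the event of Lemma 2 for $\mathcal V_2$, which does not depend on $C$. Put $K(c)=\mathbb E^\pi_M\Phi(\sum_tf_t)$. Then
$$K(c)\le\tfrac43\big(\widehat K(c)+\beta_2\big),\qquad\widehat K(c)\le\tfrac54K(c)+\beta_2. \tag{9}$$
By Lemma 3, for all $c,c'$,
$$\lambda\widehat{\mathbb E}v_{c,c'}\le8\sigma(c)-\Delta(c,c')/72+\lambda\beta_2. \tag{10}$$

Fix $c=(M,f)$ and $c^\circ=(M^\circ,f^\circ)$. By antisymmetry, $\widehat S(c)\ge-\lambda\widehat{\mathbb E}v_{c^\circ,c}$. So (10), applied to the pair $(c^\circ,c)$, gives
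$$\Delta(c,c^\circ)\le72\big(\widehat S(c)+8\sigma(c^\circ)+\lambda\beta_2\big). \tag{11}$$

Let $d_t,I_t$ refer to this pair, and put $e_t^\circ=(\ell^{M^\circ}_t-f^\circ_t)_+$. By the definition of $I_t$, we have $d_t\le12f_t+12f_t^\circ+I_td_t$. The triangle inequality for $h$ then gives
$$\ell^M_t\le2\ell_t^{M^\circ}+2d_t\le\big(26f^\circ_t+2e^\circ_t+2I_td_t\big)+24f_t .$$
Apply Lemma 1(ii), charging the bracket to $P^\pi$ and $24f_t$ to $P^\pi_M$. Then use the subadditivity of $\Phi$, and apply (1) to $\sum_te_t^\circ$ and to $\sum_tI_td_t$. This gives
$$D_\pi(M)\le86\Big[24K(c)+26\,\mathbb E^\pi\Phi\Big(\sum_tf_t^\circ\Big)+28C\sigma(c^\circ)+28C\Delta(c,c^\circ)+4\eta_C\Big].$$
Substituting (9) and (11) and taking the infimum over $c^\circ$ proves (3).

For (4), first note that (10) gives $\widehat S(c)\le8\sigma(c)+\lambda\beta_2$. Next, $dP_M^\pi\le2\,dP^\pi+2(\sqrt{dP^\pi}-\sqrt{dP^\pi_M})^2$, so
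$$K(c)\le2\,\mathbb E^\pi\Phi\Big(\sum_tf_t\Big)+4D_\pi(M).$$
Finally, $\ell_t^M\le f_t+(\ell^M_t-f_t)_+$. Lemma 1(ii) and (1) therefore give
$$D_\pi(M)\le86\Big[\mathbb E^\pi\Phi\Big(\sum_tf_t\Big)+14C\sigma(c)+\eta_C\Big].$$
These three bounds and (9) prove (4). ∎

## B Proof of Section 5

*Proof of Corollary 1.* Apply (3) to $\widehat c$ with $C=\alpha$. For every $c$ we have $\mathcal L(\widehat c;\alpha)\le\mathcal L(c;\alpha)+1/n$. Bounding $\mathcal L(c;\alpha)$ by (4), and using $1/n\le\beta_2$, gives the main inequality.

Statement (i) follows from $\Phi_\lambda(x)\le\min\{x,\lambda\Phi(x)\}$ and Lemma 1(i). In case (ii), $\sigma(M,f)=0$, and Lemma 1(i) gives
$$\mathbb E^\pi\Phi\Big(\sum_tf_t\Big)\le\kappa\,\mathbb E^\pi\Phi\Big(\sum_t\ell_t^M\Big)+H\gamma\le4\kappa D_\pi(M)+H\gamma .\qquad∎$$

## C Proofs of Section 6

### C.1 Proof of Theorem 3

**Upper bound.** Use Corollary 1 with $\alpha=C$ and $N(\mathcal V_2)\le3\cdot4^m$. The estimator does not depend on $\delta$, so we may integrate the tail bound. Its MSE is also always at most $R^2$.

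**Construction.** Let $L=\lfloor(H-1)/2\rfloor$, so that $L\ge H/4$. Fix an integer $J\ge1$ and a number
$$0<p\le\min\Big\{\frac1J,\ \frac{C\sqrt L}{20n}\Big\}. \tag{12}$$
The states are the triples $(j,k,b)\in\{1,\dots,J\}\times\mathbb Z_L\times\{0,1\}$, together with an absorbing state $\perp$ of reward zero. Each triple has initial mass $p/(2L)$, and $\perp$ has the rest. The actions are $+$ and $-$. For $\theta\in\{0,1\}^J$, the MDP $M_\theta$ acts on triples as follows.

- At $t=0$, action $+$ keeps the state and action $-$ leads to $\perp$.
- At $t=1,\dots,L$, action $\pm$ replaces $k$ by $k\pm1$. Taking $+$ at $k=L-1$, or $-$ at $k=0$, is called a *crossing*. A crossing also replaces $b$ by $b\oplus\theta_j$.
- At $t=L+1,\dots,H-1$, the state stays fixed and the reward is $Rb/H$.

All other rewards are zero. The policy $\pi$ always takes $+$. The policy $\mu$ takes $+$ with probability $2/C$ at triples at time $0$, and is uniform otherwise.

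**Coverage and values.** For $t\ge1$, each action permutes the triples with a given $j$. So at these times each triple has mass $p/(2L)$ under $\pi$ and mass $(2/C)\,p/(2L)$ under $\mu$. It follows that $w_t\le C$ on triples at all times, and $w_t\le2$ at $\perp$. Thus $\eta_C=0$.

Starting from a triple, $\pi$ crosses exactly once. Hence
$$V^\pi(j,k,b)=R'\,(b\oplus\theta_j),\qquad R'=R(H-1-L)/H\ge R/3 .$$

**Crossings are rare in the data.** A logged trajectory that stays in cycle $j$ makes $L$ simple random walk steps from a uniform start. To cross, it must visit $k=0$. By Doob's $L_2$ inequality, the walk lifted to $\mathbb Z$ visits at most $1+4\sqrt L$ sites in expectation. The start is uniform and independent of the steps, so the walk visits $k=0$ with probability at most $5/\sqrt L$.

A logged trajectory therefore crosses in cycle $j$ with probability at most $10p/(C\sqrt L)\le1/(2n)$. So with probability at least $1/2$, the data contain no crossing in cycle $j$.

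**Risk.** Draw $\theta$ uniformly. The event just described depends only on the initial states and the actions, and on it the data do not depend on $\theta_j$. Given such data, $\theta_j$ is a fair bit. Any estimator then has conditional expected squared error at least $R'^2/4$ at each triple of cycle $j$. Summing over $j$,
$$\mathbb E[\mathrm{MSE}_\pi]\ge Jp\cdot\frac12\cdot\frac{R'^2}4\ge\frac{JpR^2}{72}. \tag{13}$$

For the statistical term, take $J=m$, let $\mathcal C=\{(M_\theta,0):\theta\in\{0,1\}^m\}$, and take equality in (12). The approximation error is zero, and (13) is at least
$$\frac{R^2}{72}\min\Big\{1,\ \frac{C\sqrt H\,m}{40n}\Big\}.$$

For the approximation term, let $\varepsilon>0$. Choose $Jp=\min\{1,\varepsilon/2\}$, with $J$ large enough for (12). Let $\mathcal C$ contain only $c=(M_{\mathbf 0},0)$. Its local error is at most the indicator of a crossing. A logged trajectory that stays in a cycle makes one crossing in expectation, so $A_C(c)\le C\cdot Jp\cdot2/C\le\varepsilon$. Now (13) is at least $\frac{R^2}{72}\min\{1,\varepsilon/2\}$.

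Taking the larger of the two lower bounds finishes the proof. ∎

### C.2 Proof of Theorem 4

We hide a partition of a large state space, a technique used in [22, 23, 24].

**Construction.** Let $K=8H\cdot4^H$, and choose an integer $N\ge K\max\{2,H/\varepsilon\}$. There is one initial state, which is *good*. At each time $t=1,\dots,H-1$ the states are $1,\dots,N$. A subset $B_t$ of size $K$ is *bad*, and the other states are good. These labels are not observed.

At times $t\le H-2$, action $0$ keeps the label, and action $1$ redraws it by a fair coin. The next state is uniform among the states with the resulting label. At time $H-1$, the reward is $\theta\in\{0,1\}$ in good states and $1-\theta$ in bad states, and the process moves to a fixed terminal state. All other rewards are zero.

The policy $\pi$ always takes action $0$, so its value is $\theta$. Under the uniform policy $\mu$, the state is good with probability at least $1/2$, and is uniform given its label. Hence $w_t\le4$.

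The model $M_\theta$ moves uniformly over all $N$ states and pays $\theta$ at time $H-1$. Its values equal $\theta$ at all times before $H$, so its loss $\ell^{\rm val}$ vanishes along the trajectories of $\pi$. Moreover,
$$D_\pi(M_\theta)=1-(1-K/N)^{(H-1)/2}\le HK/N\le\varepsilon .$$

**Risk.** Draw $\theta$ and the sets $B_t$ uniformly and independently. Consider a modified experiment in which, given the labels, the $n$ states at each time are sampled without replacement. Its total variation distance from the real experiment is at most $Hn^2/(2K)\le1/16$.

In the modified experiment, average over the sets $B_t$. By symmetry, the states at each time form a uniform tuple of distinct elements, independent of $\theta$, the actions and the labels.

With probability at least $1-n2^{-(H-1)}\ge3/4$, every trajectory takes action $1$ before time $H-1$. Given such actions, the final labels are independent fair coins, so the rewards are independent of $\theta$. The risk in the modified experiment is therefore at least $\frac34\cdot\frac14$.

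We may assume that the estimate lies in $[0,1]$, so the loss is at most one. The risk in the real experiment is then at least $3/16-1/16=1/8$. ∎
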